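# Fairness, Throughput and Preemption in Serving Large Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared LLM server is fair if no client can get far ahead of a client that is waiting. The Virtual Token Counter (VTC) bounds this service gap by a quantity proportional to the entire KV cache. We determine how much throughput a smaller gap costs, and how much preemption removes the cost.

We consider deterministic schedulers in a discrete-step model, with arbitrarily many clients and memory reserved up to a common output cap. Let the target gap be $N$ times smaller than the cache but at least a fixed multiple of the largest request cost, and let the output cap be at least $\log_2 N$. For large $N$, the best worst-case fraction of capacity is $\Theta(1/N)$ with admission control alone, and $\Theta(1/\log N)$ if requests can be paused in memory. It remains $\Theta(1/\log N)$ if the scheduler may evict any fixed fraction $\varepsilon<1$ of the volume it admits. At $\varepsilon=1$ the loss vanishes: we give a scheduler whose gap is independent of the cache size and which, whenever a request waits, leaves less than three maximal requests' worth of memory unused.

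## 1 Introduction

An LLM server batches requests from many clients in one KV cache. Sheng et al. [1] defined fairness for such a server and proposed VTC. For a cache of $M$ tokens, VTC keeps the service of backlogged clients within $O(M)$ of each other. They also proved that a gap of order $M$ is unavoidable for work-conserving schedulers without preemption.

This is much weaker than fair queueing on a network link, where the gap is a few packets [3, 4]. It also degrades as the cache grows. Sheng et al. suggest two remedies: give up some work conservation by restricting each client's memory [1, Remark 4.7], or preempt requests [1, Appendix C.3]. They leave the cost of both open, and caution that preemption cannot be frequent.

We determine both costs. Ask for a gap $\Delta=M/N$, and define the *eviction rate* as evicted volume divided by admitted volume. Table 1 gives the answer.

| The scheduler may | Best worst-case fraction of capacity |
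|---|---|
| only control admission | $\Theta(1/N)$ |
| also pause requests in memory | $\Theta(1/\log N)$ |
| also evict at a fixed rate $\varepsilon<1$ | $\Theta(1/\log N)$ |
| evict at rate $1$, even without pausing | $1-O(1/N)$ |

*Table 1: Summary of Theorem 5.4. It assumes deterministic schedulers, arbitrarily many clients, reserved memory, large $N$, an output cap of at least $\log_2N$, and $\Delta$ at least a fixed multiple of the largest request cost. Constants in the third row depend on $\varepsilon$.*

Memory restrictions alone are therefore exponentially more expensive than pausing. Occasional eviction improves on pausing by only a constant factor. One eviction per request, on average by volume, gives fairness at the scale of a single request with an almost full batch.

Our contributions are the following.

- We give **Tiered VTC**, which never evicts. It achieves a gap as small as twice the largest request cost, at a logarithmic loss of throughput (§4.2).
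- We give **Swapping VTC**, which has a gap independent of $M$, almost full utilization and eviction rate 1. It also works with on-demand memory allocation, or across synchronized replicas with a central dispatcher (§4.3–4.4).
- We prove matching limits, which show that eviction rate 1 is a sharp threshold. They hold even for identical requests of known length, so length prediction cannot avoid them (§5).

## 2 Background

### 2.1 Large Language Models Serving

We model continuous batching [6] in discrete steps. Finitely many requests arrive at the start of each step. A request has a client, an input length $1\le p\le L_{input}$ and an output length between $1$ and a common cap $Q$. The output length is revealed only when the request finishes. Let $L=L_{input}+Q\le M$.

An unfinished request that has arrived is *new* if it was never admitted, *resident* if it is in the cache, and *parked* if it was evicted and not yet readmitted. A parked request keeps its progress, as with swapping or recomputation in vLLM [7].

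In each step the scheduler admits and evicts requests, and then selects a batch of resident requests. Every request in the batch generates one token. Resident requests outside the batch are *paused*. Finished requests leave at the end of the step.

After the scheduler's decisions, the *footprints* of the resident requests must sum to at most $M$. We consider two ways of counting them.

- With **reserved memory**, the footprint is $p+Q$, so every resident request can finish without an eviction. This is our default.
- With **on-demand memory**, the footprint is $p+j$ when the next token is the $j$-th.

Schedulers are online and deterministic. The number of clients is not bounded.

### 2.2 Existing Fairness Approaches

VTC admits a request of the waiting client with the smallest service counter, and lifts the counter of a client that returns from idleness. Admitted requests run to completion. One client can thus fill the cache just before another arrives, which produces the gap of order $M$. The locality-aware scheduler DLPM [2] has the same term, and the bound for its distributed version is multiplied by the number of workers.

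### 2.3 Challenges

Pausing stops a client from getting ahead, but it freezes that client's memory. The memory is released only through service, and fairness rations service. Successive groups of newcomers can each freeze another part of the cache.

Eviction releases frozen memory, but it can repeat. Shares must be rounded to whole requests, and correcting the rounding error by rotation causes evictions. Replacing a small finished request by a large parked one causes more. To reach rate 1, a scheduler must avoid both.

## 3 Definition of Fairness and Efficiency

| Notation | Explanation |
|---|---|
| $w$ | cost of an input token (an output token costs 1) |
| $P=wL_{input}$ | largest cost of an input |
| $Q$ | output cap |
| $L$, $M$ | largest footprint, cache size |
| $W_f(I)$ | service of client $f$ in the interval of steps $I$ |
| $\Delta$, $N=M/\Delta$ | permitted gap, and its ratio to the cache |

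*Table 2: Notation.*

### 3.1 Measurement of Service

We use the weighted token count of [1], normalized so that an output token costs 1 and an input token costs a fixed constant $w>0$. The input is charged at first admission. Readmission is not counted as service.

**Definition 3.1 (Backlog).** A client is *backlogged* in a step if one of its unfinished requests is outside the batch. A step is *congested* if some client is backlogged.

A paused request counts as backlog, so a scheduler cannot escape its obligations by admitting requests and not running them.

**Definition 3.2 (Fairness).** A scheduler is *$\Delta$-fair* if, on every input,
$$W_g(I)-W_f(I)\le\Delta$$
for every interval $I$, every client $f$ backlogged throughout $I$, and every client $g$.

This covers both service properties in [1, §3.2]. VTC satisfies it with $\Delta=4\max(P,M)$ [1, Theorem 4.9].

### 3.2 Measurement of Throughput and Preemption

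The *utilization* of a step is the footprint of its batch divided by $M$. Over its lifetime, a request contributes the same total footprint to batches under every schedule. Utilization is therefore the rate at which work is completed, and no scheduler can exceed 1.

**Definition 3.3 (Efficiency).** An input is *saturating* if the requests arriving in each step have total footprint above $M$. The *efficiency* of a scheduler is the infimum, over saturating inputs, of the limit superior of its average utilization.

With reserved memory, first-come-first-serve has efficiency at least $1-L/M$. Our limits concern this long-run average. Our algorithms guarantee their utilization in every congested step of every input, which is stronger.

**Definition 3.4 (Eviction rate).** The *admitted volume* is the sum of the latest footprints of all requests admitted so far, each counted once. A scheduler has *eviction rate* $\varepsilon$ if the total footprint of its evictions never exceeds $\varepsilon$ times the admitted volume, plus a constant independent of the input.

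## 4 Achieving Fairness

### 4.1 Leads

Both algorithms keep a *lead* $e_i\ge0$ for each client, initially zero. Within a step, $c_i$ denotes $e_i$ plus the service that the decisions made so far give to $i$ in this step. The step ends by choosing a *level* $r\ge0$ and setting
$$e_i\leftarrow\max\{0,\;c_i-r\}\quad\text{for all }i. \tag{1}$$
A lead is a VTC counter measured from a common virtual clock. The maximum in (1) plays the role of the counter lift in [1].

**Lemma 4.1.** *Suppose that $c_i\ge r$ in (1) for every backlogged client, and that leads never exceed $E$. Then the scheduler is $2E$-fair.*

*Proof.* Let $V$ be the sum of the levels over $I$. In each step, $e_g$ changes by at least the service of $g$ minus $r$, so $W_g(I)\le V+E$. For a backlogged client $f$ this holds with equality, so $W_f(I)\ge V-E$. ∎

Proofs omitted below are in Appendix A.

### 4.2 Tiered VTC: Fairness without Eviction

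Fix an integer $d\ge1$ with $dQ\le M$, and let
$$H=1+\lceil\log_2(M/(dQ))\rceil .$$
Divide the cache into pools $0,\dots,H-1$ of size $M/H$. A client may hold at most $a_\ell$ requests in pool $\ell$, where $a_0=d$ and $a_\ell=2^{\ell-1}d$ for $\ell\ge1$. Each cap after the first is the sum of the earlier caps.

Requests in pool 0 are never paused. We call the other resident requests *paced*.

**Algorithm 1: Tiered VTC (one step)**

```
1  B ← all residents of pool 0
2  while some unfinished request is outside B:
3      f ← an owner of such a request with smallest c_f
4      if f has a resident request outside B: add it to B
5      else if f's oldest new request fits in a pool where f is below its cap:
           admit it to the lowest such pool and add it to B
6      else: r ← c_f; ℓ ← lowest pool where f is below its cap; go to 8
7  r ← max_i c_i; go to 9
8  if ℓ ≥ 1, for each client i:
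       y_i ← number of its paced requests in B
       z_i ← number of its residents in pool ℓ
       replace its paced requests in B by max(y_i, z_i) of its
       paced residents, including all those in pool ℓ
9  decode B and apply (1)
```

The pool in line 6 exists. The caps sum to $2^{H-1}d\ge M/Q$, and every footprint exceeds $Q$.

If line 6 selects $\ell\ge1$, then $f$ is at its cap in all lower pools and all its residents are in $B$. Hence
$$r\ge a_0+\dots+a_{\ell-1}=a_\ell. \tag{2}$$
The level is thus large enough for every client to run everything it holds in pool $\ell$.

**Lemma 4.2.** *In Algorithm 1, every lead is at most $P+dQ$.*

**Theorem 4.3 (Fairness without eviction).** *With reserved memory, Tiered VTC never evicts and is $2(P+dQ)$-fair. Its utilization is at least $1/H-L/M$ in every congested step.*

*Proof.* A congested step leaves the loop at line 6. Line 8 does not reduce the number of requests any client has in $B$. A backlogged client was therefore a candidate at the last execution of line 3, so $c_i\ge r$. Lemmas 4.1 and 4.2 give fairness.

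Pool $\ell$ has less than $L$ free space, because the request of $f$ did not fit. By line 1 or line 8, all its residents are in the batch. ∎

With $d=1$, the gap is twice the cost of a maximal request.

**Remark 4.4.** Keep only pool 0, give it the whole cache, and let line 6 set $r$ and go to line 9. This scheduler neither pauses nor evicts, and it is $2(P+dQ)$-fair by the same proof. It stops only when a client is at its cap or a request does not fit. Its utilization in congested steps is therefore at least $\min(dQ,M-L)/M$.

### 4.3 Swapping VTC: Fairness with an Almost Full Batch

Let $K=P+4Q$. Let $n_i$ be the current number of residents of client $i$, and let $mem$ be the total resident footprint. All residents run, so $c_i$ is $e_i+n_i$ plus the inputs charged to $i$ in this step. The *score* of $i$ is
$$s_i=n_i+e_i/K\le c_i .$$
A client with a new or parked request places a *bid*. The bid is $s_i$ if the client has a parked request, and $c_i$ otherwise.

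The algorithm uses two operations.

- **Admit($i$)** resumes the *largest* parked request of $i$. If there is none, it admits the oldest new request of $i$.
- **Evict** takes the client with the highest score among those with residents, and parks its *smallest* resident request. We call that score the *top score*.

Let $\theta$ be the level of the previous step, initially zero.

**Algorithm 2: Swapping VTC (one step)**

```
1  for each request that finished in the previous step, with owner i:
       if i has a parked request and s_i < θ: Admit(i)
2  while mem > M: Evict
3  while some client has a bid:
4      f ← a client with the smallest bid b
5      if mem ≤ M−3L, or (mem ≤ M−L and f has no parked request): Admit(f)
6      else if mem > M−L and the top score exceeds b+1: Evict
7      else: r ← b; go to 9
8  r ← max_i c_i
9  decode all residents, apply (1), and set θ ← r
```

The size rules ensure that line 1 replaces a finished request by one that is no larger. The separate memory thresholds ensure that a readmission in line 5 never triggers an eviction. The term $e_i/K$ corrects rounding: a client that has drifted ahead is not given replacements as its requests finish.

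**Lemma 4.5.** *In every step of Algorithm 2, the following hold.*

*(a) Every lead is at most $2K$ at the start of the step.*

*(b) On reaching line 9, every client with a resident request has $s_i\le r+2$.*

**Theorem 4.6 (Fairness at eviction rate 1).** *Let $M\ge3L$, with reserved or on-demand memory. Swapping VTC never pauses a request and is $(4P+16Q)$-fair. Its utilization exceeds $1-3L/M$ in every congested step. The total footprint of its evictions never exceeds the admitted volume.*

*Proof.* A backlogged client has a bid when the loop ends. That bid is at least $r$ and at most $c_i$. Lemmas 4.1 and 4.5 give the gap $4K$. A congested step exits at line 7, which requires $mem>M-3L$.

For the evictions, observe that a client's parked requests are never larger than any of its residents. Both operations preserve this property, as do growth and completion. So line 1 adds no more memory than the finished requests released.

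Consider the potential $\Phi=\max\{0,\;mem-(M-2L)\}$, initially zero.

- An eviction happens only when $mem>M-L$, so it lowers $\Phi$ by its full footprint.
- A readmission in line 5 leaves $\Phi=0$.
- A first admission raises $\Phi$ by at most its footprint.
- Completions, growth and the following line 1 together raise $\Phi$ by at most the growth.

The increases sum to at most the admitted volume, and $\Phi\ge0$. ∎

With on-demand memory, the number of tokens swapped out or recomputed is thus at most the number of input and output tokens in the workload.

### 4.4 Swapping VTC for Multiple Replicas

**Corollary 4.7.** *Consider any number of replicas, each with reserved memory of size $M\ge3L$. Assume that they step together under one dispatcher, and that a parked request may resume on any of them. Then the gap and eviction bounds of Theorem 4.6 can be achieved for the whole system, with its utilization bound on every replica.*

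*Proof.* Let $mem$ be the occupancy of the least occupied replica, and admit to that replica in line 5. In line 1, use the replica of the finished request. No replica overflows, so line 2 is not needed.

At line 6, every replica holds more than $M-L$. The potential argument therefore applies to the sum of the replicas' potentials. At line 7, every replica holds more than $M-3L$. The proof of Lemma 4.5 uses $mem$ only to distinguish the exits from the loop, and is unchanged. ∎

## 5 Limits of Fair Serving

Throughout this section, $\Delta\ge4P+16Q$ and $N=M/\Delta$. Asymptotics are for $N\to\infty$, and constants may depend on $w$. Since $\Delta\ge4\min(w,1)L$, we have $L/M=O(1/N)$.

**Theorem 5.1 (Admission control).** *With reserved memory and $Q\ge2$, a $\Delta$-fair scheduler that neither pauses nor evicts has efficiency at most $6/N$.*

The next theorem shows that the per-step guarantee of Tiered VTC is optimal within a factor $1/\ln2+o(1)\approx1.44$ when outputs are long enough.

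**Theorem 5.2 (Per-step utilization).** *Assume reserved memory and $Q/\log N\to\infty$. If a $\Delta$-fair scheduler never evicts and has utilization at least $\rho$ in every congested step, then $\rho\le(1+o(1))/\ln N$.*

This leaves two possibilities. A scheduler might compensate for bad steps later, or it might use a few evictions to clear frozen memory. Our main lower bound excludes both.

**Theorem 5.3 (Eviction rate below 1).** *Fix $\varepsilon\in[0,1)$ and assume $Q\ge\log_2N$. With reserved memory, every $\Delta$-fair scheduler with eviction rate $\varepsilon$ has efficiency $O_\varepsilon(1/\log N)$, even if it may pause. The same holds with on-demand memory if $L_{input}\ge\lceil2Q/(1-\varepsilon)\rceil$.*

The proof sends waves of equal total size, spread over geometrically more clients. Each wave arrives as soon as the previous one has been admitted. A wave that was admitted quickly is frozen by the later ones, and most such waves must be evicted. At a rate below 1, the scheduler must therefore delay a constant fraction of the waves. While it delays a wave, fairness prevents it from giving much service to anyone else.

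**Theorem 5.4 (The trade-off).** *Assume reserved memory, $\Delta\ge4P+16Q$, $Q\ge\log_2N$ and $N$ sufficiently large. The best efficiency of a deterministic $\Delta$-fair scheduler is:*

1. *$\Theta(1/N)$ without pausing or eviction;*
2. *$\Theta_\varepsilon(1/\log N)$ with pausing and any fixed eviction rate $\varepsilon\in[0,1)$;*
3. *$1-O(1/N)$ with eviction rate 1.*

*Proof.* Take $d=\lfloor(\Delta/2-P)/Q\rfloor$, so that $2(P+dQ)\le\Delta$. Since $\Delta/2-P\ge\max(8Q,\Delta/4)$, we have $dQ\ge\Delta/5$ and $H\le\log_2N+5$. Every step of a saturating input is congested. Part 1 now follows from Remark 4.4 and Theorem 5.1, part 2 from Theorems 4.3 and 5.3, and part 3 from Theorem 4.6. ∎

## 6 Related Works

**Fairness in scheduling.** Virtual clocks and carried-over deficits come from fair queueing [3, 4]. For servers that run several requests at once, the bounds of Jin, Chase and Kaur [5] grow with the number of outstanding requests, as VTC's bound does. Dynamic fair division with few disruptions [12, 13] also trades reallocation against fairness. It counts how often agents' shares are changed, whereas we count the volume moved and constrain cumulative service.

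**Buffer sharing.** Shared-memory switches show a related contrast. The Harmonic policy is logarithmically competitive without push-out [14], and Longest Queue Drop is constant-competitive with it [15]. Reserving space at every scale and evicting from the largest holder are ideas from that literature, and Theorem 5.2 uses a harmonic argument of the same kind. In a switch, however, queues drain independently and evicted packets are lost. Here all work remains to be served, and fairness couples the rates at which clients release memory.

**LLM serving systems.** The closest works are VTC [1] and DLPM [2]. We take the service measure, the least-counter rule and the counter lift from [1]. FastSwitch [8] reduces the cost of the swaps that fair scheduling causes. Other fairness notions concern decode progress within a batch [9] and the slowdown of agents [10]. Competitive KV-cache scheduling [11] optimizes completion time without a fairness constraint between clients. We know of no earlier result that determines the throughput or eviction cost of a service gap below the cache size.

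## 7 Conclusion

Fairness at the scale of one request is attainable in LLM serving. Under the assumptions of Theorem 5.4, its worst-case cost is a logarithmic factor of throughput at every fixed eviction rate below 1. At rate 1, it leaves less than three maximal requests' worth of memory unused.

## References

[1] Y. Sheng, S. Cao, D. Li, B. Zhu, Z. Li, D. Zhuo, J. E. Gonzalez, I. Stoica. Fairness in serving large language models. OSDI 2024. arXiv:2401.00588.

[2] S. Cao, Y. Wang, et al. Locality-aware fair scheduling in LLM serving. arXiv:2501.14312.

[3] P. Goyal, H. M. Vin, H. Cheng. Start-time fair queueing. SIGCOMM 1996.

[4] M. Shreedhar, G. Varghese. Efficient fair queueing using deficit round robin. SIGCOMM 1995.

[5] W. Jin, J. S. Chase, J. Kaur. Interposed proportional sharing for a storage service utility. SIGMETRICS 2004.

[6] G.-I. Yu et al. Orca: A distributed serving system for Transformer-based generative models. OSDI 2022.

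[7] W. Kwon et al. Efficient memory management for large language model serving with PagedAttention. SOSP 2023.

[8] A. Shen, Z. Li, M. Gao. FastSwitch: Optimizing context switching efficiency in fairness-aware large language model serving. arXiv:2411.18424.

[9] D. Yao, Z. Zhou. Efficiency and cost alignment in batched LLM serving via resource-fair scheduling. arXiv:2608.02244.

[10] S. Lee et al. Towards fair resource sharing in agentic LLM serving. arXiv:2611.23558.

[11] Y. Feng, S. Liu, Z. Yang, Y. Zhang. General non-clairvoyant KV-cache scheduling via regime-aware routing. arXiv:2607.09248.

[12] E. Friedman, C.-A. Psomas, S. Vardi. Dynamic fair division with minimal disruptions. EC 2015.

[13] S. Im, B. Moseley, K. Munagala, K. Pruhs. Dynamic weighted fairness with minimal disruptions. arXiv:2001.06841.

[14] A. Kesselman, Y. Mansour. Harmonic buffer management policy for shared memory switches. Theoretical Computer Science, 2004.

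[15] W. Aiello, A. Kesselman, Y. Mansour. Competitive buffer management for shared-memory switches. ACM Transactions on Algorithms 5(1), 2008.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 4.2

Let $R_i$ be the sum, over the pool-0 residents of $i$, of $Q$ minus the number of tokens already generated. We show by induction that
$$e_i+R_i\le P+dQ$$
between steps. Within the loop, counters only increase and the set of candidates only shrinks. So every client chosen in line 3 has $c_f\le r$ at that moment.

*Case 1: the last increase of $c_i$ occurs in line 4 or 5.* Then $c_i\le r+P+1$, and the new lead is at most $P+1$. After the step, every pool-0 resident has generated a token, so $R_i\le d(Q-1)$. The sum is at most $P+dQ$.

*Case 2: $c_i$ does not increase after line 1, or it increases in line 8.* In the first situation, $i$ is served only in pool 0. In the second, $i$ had a resident outside $B$ when the loop ended. It then admitted nothing in this step, because after an admission all its residents are in $B$ for the rest of the loop. Its service outside pool 0 is thus $z_i\le a_\ell\le r$, by (2).

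In both situations, (1) raises $e_i$ by at most the number of its pool-0 tokens in this step. The quantity $R_i$ falls by at least that number. ∎

### A.2 Proof of Lemma 4.5

**The loop.** The smallest bid $b$ never decreases within a step. An admission raises or removes the client's bid, and an eviction in line 6 leaves its victim with a bid above $b$.

A client that admits in line 5 has score at most $b+1$ afterwards, so it is not evicted later in that step. This also shows that the loop terminates. On reaching line 9, such a client satisfies
$$s_i\le r+1,\qquad\text{and}\qquad c_i\le r+P+1\ \text{ if it admitted a new request}. \tag{3}$$
For the second inequality, note that its last admission was then of a new request, made with bid $c_i$. If the loop exits through line 8, both inequalities are immediate.

We now use induction on the step $t$. Assume (a) and (b) for all earlier steps.

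**Changes of leads.** Consider an earlier step, and write $e_i'$ for the lead after it. If $i$ admitted a new request, then $e_i'\le P+1$ by (3). Otherwise,
$$e_i'\le e_i+2-e_i/K\le\min\{e_i+2,\;2K\}. \tag{4}$$
For $n_i\ge1$ this follows from (b), which gives $n_i-r\le2-e_i/K$. For $n_i=0$ it follows from $e_i'\le e_i\le2K$. This proves (a) for step $t$.

If $i$ ended that step with a parked request, its bid gives $s_i\ge r$. Hence
$$e_i'\ge e_i+n_i-r\ge e_i-e_i/K\ge e_i-2 .$$
In line 1 of the next step, this client replaces all its finished requests, or has score at least $\theta$, or runs out of parked requests. In every step up to $t$, therefore,
$$\text{after line 1, each client with a parked request has } s_i\ge\theta-2/K. \tag{5}$$

**Changes of scores.** For a client with residents at line 9 of step $u\le t$, let $x_i(u)=s_i-r$ at that point. Let $e_i(u)$ be its lead at the start of step $u$. We claim that either
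$$x_i(u)\le1+2/K, \tag{6}$$
or $i$ admitted nothing in step $u$ and
$$x_i(u)\le x_i(u-1)+\frac{e_i(u)-e_i(u-1)+2}{K}. \tag{7}$$

If the loop exits through line 8, all scores are at most $r$. If it exits through line 7 with $mem>M-L$, the top score is at most $r+1$. In both cases (6) holds.

Otherwise it exits through line 7 with $mem\le M-L$. The selected client $f$ then has a parked request, and $r=s_f$. There are two cases.

- *Client $f$ suffered an eviction in this step.* Just before its last eviction it had the top score, which was therefore at most $r+1$. After that, scores rose only in line 5. By (3), inequality (6) holds for all clients with residents.
- *Client $f$ suffered no eviction in this step.* Then $r\ge\theta-2/K$ by (5). A client that admitted in line 5 satisfies (6) by (3). A client that admitted only in line 1 has $s_i<\theta+1$ and also satisfies (6). For any other client, $n_i$ has not increased since the previous step, which gives (7).

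This proves the claim.

**Conclusion.** Let $i$ have a resident request at line 9 of step $t$. Apply (7) backwards until reaching the latest step $\tau\le t$ at which (6) holds. Such a step exists, because $i$ admitted its residents at some point.

The client admitted nothing in steps $\tau+1,\dots,t$. One of its requests therefore ran in all of steps $\tau,\dots,t$, so $t-\tau\le Q-1$. Its lead rose by at most $P+2$ in step $\tau$, and by at most 2 in each later step before $t$, by (4). Thus
$$x_i(t)\le1+\frac{2+P+4(Q-1)}{K}\le2 .$$
This proves (b). ∎

### A.3 Proof of Theorem 5.1

Use requests of input length 1 and output length $Q$. At most $k=\lfloor M/(Q+1)\rfloor$ of them can be resident. Let one client submit $k+1$ requests in every step. Let $R(t)$ be the number of tokens that its residents still have to generate after step $t$.

We claim that $R(t)\le\Delta$. Consider the input that agrees with this one through step $t$, and in which $k+1$ other clients then submit one request each. None of their requests can finish in the next $Q-1$ steps. So one of these clients is backlogged throughout those steps and receives nothing. The first client is never paused and receives at least $R(t)$. Fairness gives the claim.

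Each admitted request contributes $Q(Q-1)/2$ to $\sum_tR(t)$ and $Q(Q+1)$ to the sum of batch footprints. The long-run utilization is therefore at most
$$\frac{2(Q+1)}{Q-1}\cdot\frac{\Delta}{M}\le\frac6N .\qquad∎$$

### A.4 Proof of Theorem 5.2

Use the requests and the number $k$ of §A.3. Fix $\alpha>0$. Put $n_0=0$, $n_1=1$ and $n_j=\lceil(1+\alpha)n_{j-1}\rceil$ for $j\ge2$. Let $h$ be the largest index with $n_h\le N/\ln^2N$, and let $T=\lfloor(Q-1)/h\rfloor$. Then
$$h=(1+o(1))\frac{\ln N}{\ln(1+\alpha)}\qquad\text{and}\qquad T\to\infty .$$

Run $h$ phases of $T$ steps each. At the start of phase $j$, $n_j-n_{j-1}$ new clients submit $k+1$ requests each. No request finishes during these phases. So every client stays backlogged, and at most $k$ requests are admitted in total.

Every step generates at least $\rho k$ tokens, so some client receives at least $\rho kT/n_j$ in phase $j$. By fairness, each newcomer receives at least $\rho kT/n_j-\Delta$ in that phase. An admitted request supplies at most $T+w$ service within one phase. Summing over all newcomers,
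$$\rho kT\cdot\frac{h\alpha}{1+\alpha}-n_h\Delta\le k(T+w).$$
Here $n_h\Delta\le M/\ln^2N=o(kT)$, since $kT=\Theta(M/\ln N)$. Hence
$$\rho\le(1+o(1))\,\frac{(1+\alpha)\ln(1+\alpha)}{\alpha\ln N}.$$
As $\alpha$ can be arbitrarily small, the theorem follows. ∎

### A.5 Proof of Theorem 5.3

We first prove a statement about numbers of requests, which applies to both kinds of memory.

**Lemma A.1.** *Consider identical requests with output length $Q$ and total cost $\gamma Q\le\Delta$, of which at most $k$ can be resident. Let $0<\delta\le1$. Suppose a $\Delta$-fair scheduler has made at most $(1-\delta)A+C$ evictions whenever it has admitted $A$ distinct requests. Put $\Lambda=1+\lceil24\gamma/\delta\rceil$, and let $h$ be an integer with*
$$1\le h\le Q,\qquad(2\Lambda)^h\le k\gamma Q/\Delta .$$
*Then, on some input with at least $k+1$ arrivals per step, the limit superior of the average number of tokens generated per step is at most $160k/(\delta^2h)$.*

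*Proof.* Let $x_0=16k/(\delta h)$. Since $x_0\ge k/2^h$, we have $\Lambda^h\le x_0\gamma Q/\Delta\le x_0$. Let $x$ be the smallest multiple of $\Lambda^h$ that is at least $x_0$. Then
$$x\le\frac{32k}{\delta h},\qquad k\le\frac{\delta hx}{16},\qquad\Delta\le\frac{\gamma Qx}{\Lambda^h}. \tag{8}$$

**The input.** A background client submits $k+1$ requests in every step. Time is divided into rounds, each with phases $1,\dots,h$.

At the start of phase $\ell$, *wave $\ell$* arrives. It consists of $\Lambda^\ell$ new clients with $x/\Lambda^\ell$ requests each. The phase ends with the first step by which all $x$ of these requests have been admitted at least once. The next phase, or round, starts in the following step. Since the scheduler is deterministic, this defines a fixed input.

If some phase never ends, one client is backlogged forever and has bounded service. By fairness, each of the finitely many clients then has bounded service, and the average is zero. So assume that every phase ends.

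**Earlier clients receive little service.** Some request of wave $j$ is first admitted in the last step of phase $j$. Its owner is backlogged in all other steps of the phase, and receives at most $\gamma Qx/\Lambda^j$. By fairness and (8), every client receives at most $2\gamma Qx/\Lambda^j$ in those steps.

Regard the background client as wave 0 of every round. In the non-final steps of phases $\ell+1,\dots,h$, the clients of wave $\ell$ together generate at most
$$\Lambda^\ell\sum_{j>\ell}\frac{2\gamma Qx}{\Lambda^j}\le\frac{2\gamma Qx}{\Lambda-1}\le\frac{\delta Qx}{12} \tag{9}$$
tokens. The final steps of the phases generate at most $hk\le Qk$ tokens per round in total. In particular, the background client generates at most
$$Q(\delta x/12+k) \tag{10}$$
tokens per round.

**Short phases force evictions.** Call a phase *short* if it lasts at most $Q/2$ steps. To finish within its round, a request of a short phase's wave must generate at least $Q/2$ tokens after that phase. By (9) and the bound on final steps, the number of such requests in a round is at most
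$$\frac{2}{Q}\left(\frac{h\delta Qx}{12}+Qk\right)=\frac{\delta hx}{6}+2k .$$
At most $k$ others are resident when the round ends. All remaining requests of these waves have been evicted.

Let $\sigma$ be the number of short phases in the first $J$ rounds, and let $X$ be the number of evictions of non-background requests in those rounds. We have shown that
$$X\ge\sigma x-J(\delta hx/6+3k). \tag{11}$$

**Many phases are long.** Let $X_0$ be the number of background evictions in these rounds. Each admitted background request has finished, is resident or has been evicted. By (10),
$$A\le Jhx+J(\delta x/12+k)+k+X_0 .$$
The hypothesis $X+X_0\le(1-\delta)A+C$ now gives
$$X\le(1-\delta)Jhx+J(\delta x/12+k)+k+C .$$
Combining this with (11) and (8),
$$\sigma x\le(1-\delta)Jhx+J(\delta hx/4+4k)+k+C\le(1-\delta/2)Jhx+k+C .$$
So at least $\delta Jh/2-O(1)$ phases are not short, where $O(1)$ is independent of $J$. The first $J$ rounds thus last at least $\delta JhQ/4-O(1)$ steps.

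**Throughput.** By (8) and (10), the first $J+1$ rounds generate at most
$$(J+1)\,Q\,(hx+\delta x/12+k)\le\tfrac54(J+1)hxQ$$
tokens. At any time in round $J+1$, the average is at most this quantity divided by the duration of the first $J$ rounds. Its limit superior is therefore at most $5x/\delta\le160k/(\delta^2h)$. ∎

**Reserved memory.** Take input length 1, $k=\lfloor M/(Q+1)\rfloor$ and $\delta=1-\varepsilon$. Then $\gamma\le1+w$ and $k\gamma Q/\Delta\ge N/4$. All footprints are equal, so the eviction hypothesis holds. For large $N$, apply Lemma A.1 with
$$h=\min\{Q,\;\lfloor\log_{2\Lambda}(N/4)\rfloor\}=\Omega_\varepsilon(\log N).$$
The input is saturating. Utilization is at most the number of tokens per step divided by $k$, so the efficiency is at most $160/((1-\varepsilon)^2h)$.

**On-demand memory.** Put $\delta=(1-\varepsilon)/2$, and take input length $p=\lceil Q/\delta\rceil$ and $k=\lfloor M/p\rfloor$. Every footprint lies between $p$ and $(1+\delta)p$. Up to an additive constant, the number of evictions is thus at most $\varepsilon(1+\delta)A\le(1-\delta)A$.

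Moreover, $\gamma\le1+2w/\delta$ and $k\gamma Q/\Delta\ge kwp/\Delta\ge wN/2$. Lemma A.1 again applies with $h=\Omega_\varepsilon(\log N)$, and its input is saturating. Utilization is at most $(1+\delta)/k$ times the number of tokens per step, which completes the proof. ∎

## Appendix B: Discussions

**Cost model.** Time is measured in decoding steps, and eviction volume is accounted for separately. The wall-clock cost of a small batch or of an eviction depends on the hardware. All results are worst-case statements, and we report no experiments.

**Future work.** Theorem 5.3 is tight for each fixed $\varepsilon<1$, but its constants are large and we have not determined their behavior as $\varepsilon\to1$. Its input is built from the scheduler's own admissions, so it leaves open what a randomized scheduler can achieve on inputs fixed in advance. We also do not treat shared prefixes, or replicas that step asynchronously.
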